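\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bn}{\mathbf{n}}
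\newcommand{\bx}{\mathbf{x}}
\newcommand{\tr}{\intercal}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\adj}{adj}

\title[Nodal profile control from a single node]{Short nodal profiles on generic networks of geometrically exact beams: local control from a single node}
\author{Claude}
\date{Autonomous unpublished manuscript}
\thanks{AMS subject classification. 35L50, 35R02, 93B05, 93B25, 74K10.\\
\textit{Keywords.} Geometrically exact beam, networks with cycles, nodal profile controllability, regional controllability.}

\begin{document}

\begin{abstract}
We consider connected networks of rigidly joined geometrically exact beams, with any number of cycles, and ask how many controls are needed if nodal profiles are prescribed for a limited time only. We work in a $C^1$ neighbourhood of a steady state. We assume that the wave speeds have constant multiplicities, that the travel times of different beams are rationally independent, and that enough beams have invertible reflection matrices at their ends. Then one control with six components, applied at any node and switched off beforehand, produces arbitrary admissible profiles at \emph{all} nodes simultaneously. The profiles may start after an explicit waiting time, and may last for any duration shorter than the least time a wave needs to cross a beam. For longer durations this fails, whatever the controls. The result follows from a second one, under the same assumptions: the single control steers the state exactly, except on arbitrarily short intervals that interrupt the cycles and the paths between simple nodes. There is no Diophantine condition and no loss of derivatives. Near a static equilibrium, the positions and orientations of the joints can be prescribed as well.
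\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

\noindent\textbf{Nodal profiles and the number of controls.}
In a nodal profile problem one prescribes, during a time window $[T^*,T]$, the traces of a solution at some nodes of a network, called \emph{charged} nodes. The problem was posed for gas pipelines by Gugat, Herty and Schleper \cite{GHS}. Li and his collaborators solved it for quasilinear hyperbolic systems on trees \cite{LWG} and for various canal networks with loops \cite{LZ,ZLL}.

Leugering, Rodriguez and Wang \cite{LRW} brought the problem to geometrically exact beams; see also \cite{Rod}. For an A-shaped frame and data close to rest, they prescribe the velocities, forces and moments at the apex by means of two controls, one at each foot. For other networks they collect, in \cite[Section 6]{LRW}, the conditions under which such constructions have succeeded. In particular, a charged node of degree $k$ is given $k$ controls of its own, joined to it by disjoint paths.

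These results allow windows of any length, because the controls feed the profiles continuously. However, a frame also stores waves. This suggests the following question.
\begin{quote}
\emph{If the window is short, can the waves that produce the profiles be stored in the frame beforehand, by fewer controls? For instance, what remains possible on the A-shaped frame when one of its two actuators is lost?}
\end{quote}

\noindent\textbf{Networks with cycles.}
The obvious plan is to steer the network exactly to a state that will generate the profiles. Cycles stand in the way. For networks of strings with one control, irrationality assumptions give approximate controllability, but the known spaces of reachable states depend on Diophantine properties of the lengths and involve a loss of derivatives \cite{AT,DZ}. Exact controllability is recovered by placing controls in the cycles \cite{AE}. For the wave equation with Dirichlet exterior conditions, Ammari, Duca, Joly and Le Balc'h \cite{ADJL} show that a distributed control gives exact controllability if and only if its region meets every cycle and every path between two simple nodes.

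We shall see that, for generic beam networks, such a region need not be \emph{controlled}. It is enough to leave the final state \emph{unspecified} there. For short nodal profiles this costs nothing.

\subsection{Our contributions}
The positive results below are local in $C^1$ around a steady state, which may be prestressed or moving. They require Assumptions \ref{as:mult}--\ref{as:refl}: constant multiplicities, rational independence of the travel times of different beams, and a reflection condition. The graph is any connected graph without self-loops, and the control acts at any one node.
\begin{enumerate}
\item Profiles can be prescribed at any set $\cP$ of nodes, on windows shorter than an explicit time $T_\cP$ (Theorem \ref{th:profile}). When all nodes are charged, $T_\cP$ is the exact threshold. In that case, on a network of $N$ beams, six scalar controls produce $12N$ free scalar profiles.
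\item The state can be steered exactly outside arbitrarily short intervals, provided that these meet every cycle and every path between two simple nodes (Theorem \ref{th:state}). The control time does not depend on the intervals.
\item Near a static equilibrium, the profiles may include the positions and orientations of the charged nodes, other than Dirichlet nodes (Corollary \ref{co:GEB}). In \cite[Remark 2.12]{LRW} only intrinsic variables are prescribed.
\end{enumerate}
The assumptions hold for the A-shaped frame made of steel rods with a common circular section, for almost all lengths (Remark \ref{rem:generic}). To our knowledge, the literature contains no nodal profile result for beam networks with fewer controls than the count of \cite{LRW}.

The proof starts from a difference equation for the high frequencies. We show that the maximal minors of this equation are coprime. A dimension count then gives a combination of \emph{arbitrarily small} time shifts which turns every free motion into a reachable one. Such a combination can be inverted once the cycles have been interrupted.

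Several ingredients come from earlier work. Controlling a delay system up to a polynomial in the delays is the idea of $\pi$-freeness of Fliess and Mounier \cite{FM}. The sum of all delays appears as a bound on the control time in \cite[Theorem 4.1]{CFMS}. Couplings between different speeds are treated as compact perturbations in \cite{HO,NRL}, and we remove them by a variant of the compactness--uniqueness argument of \cite{BLR}. The null condition used in Lemma \ref{lem:skew} is that of Thys et al.\ \cite[Proposition 3.6]{Thys}, who derive from it global well-posedness for one beam. Sidewise solving is taken from \cite{LRW,LWG}, and the notion of controlling the state on a subregion from \cite{EJ}. Finally, for point sources on a line, Ammari and Sini \cite[Theorem 5.1]{AS} observe a related effect: a gap in a support suppresses the small divisors of a circle rotation.

\subsection{Notation}
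For $a\in\R^3$, $\widehat a$ is the matrix of $b\mapsto a\times b$, and $\mathrm{vec}(\widehat a)=a$. We write $A^\tr$ for the transpose, $A^{-\tr}$ for its inverse, and $\adj A$ for the adjugate. Norms without a subscript are $C^1$ norms. The space of controls is
\[
\cH(T^*)=\{h\in C^1(\R;\R^6):\ \operatorname{supp}h\subset[0,T^*]\}.
\]

\subsection{Outline}
Section \ref{sec:model} contains the model and the statements. In Section \ref{sec:waves} we decompose the linearized system into waves and define its principal part, which is controlled in Section \ref{sec:principal}. Theorem \ref{th:state} is proved in Section \ref{sec:state}, and the results on profiles in Section \ref{sec:profile}. Section \ref{sec:concl} discusses the limits of the results.

\section{The model and main results}\label{sec:model}

\subsection{Dynamics of one beam}
Beam $i$ has length $\ell_i$, symmetric positive definite mass and flexibility matrices $\bM_i,\bC_i\in C^2([0,\ell_i];\R^{6\times6})$, and orientation at rest $R_i\in C^2([0,\ell_i];\mathrm{SO}(3))$. In the geometrically exact beam (GEB) model \cite{Simo}, the unknowns are the centerline $\mathbf p_i(x,t)\in\R^3$ and the orientation $\mathbf R_i(x,t)\in\mathrm{SO}(3)$ of the cross sections. Set
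\[
v_i=\begin{bmatrix}\mathbf R_i^\tr\partial_t\mathbf p_i\\ \mathrm{vec}(\mathbf R_i^\tr\partial_t\mathbf R_i)\end{bmatrix},\qquad
s_i=\begin{bmatrix}\mathbf R_i^\tr\partial_x\mathbf p_i\\ \mathrm{vec}(\mathbf R_i^\tr\partial_x\mathbf R_i)\end{bmatrix},\qquad
s_i^\circ=\begin{bmatrix}(1,0,0)^\tr\\ \mathrm{vec}(R_i^\tr R_i')\end{bmatrix}.
\]
The internal forces and moments $z_i\in\R^6$ are given by $s_i=s_i^\circ+\bC_iz_i$. The intrinsic (IGEB) model \cite{Hodges,LRW} for $y_i=(v_i,z_i)$ is
\begin{equation}\label{eq:IGEB}
\begin{aligned}
\bM_i\partial_tv_i&=\partial_xz_i+L(s_i)z_i-L(v_i)\bM_iv_i,\\
\bC_i\partial_tz_i&=\partial_xv_i-L(s_i)^\tr v_i,
\end{aligned}
\qquad\text{where}\quad
L(w)=\begin{bmatrix}\widehat w_2&0\\ \widehat w_1&\widehat w_2\end{bmatrix}
\end{equation}
for $w=(w_1,w_2)\in\R^3\times\R^3$. Note that $L(w)^\tr w=0$. We abbreviate \eqref{eq:IGEB} as $\partial_ty=\mathcal F(y)$.

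\subsection{Dynamics of the network}
The beams $i\in\cI=\{1,\dots,N\}$ are the edges of a connected graph, and each joins two distinct nodes. We write $\cG$ for the union of the intervals $[0,\ell_i]$, glued at the nodes. A node $n\in\cN$ has a set $\cI^n$ of $k_n$ incident beams. It is \emph{multiple} ($n\in\cN_M$) if $k_n\ge2$, and \emph{simple} otherwise. The set $\cN_S$ of simple nodes is divided into Neumann nodes $\cN_S^N$ and Dirichlet nodes $\cN_S^D$. The end of beam $i$ at $n$ is $\bx_i^n\in\{0,\ell_i\}$, with outward normal $\tau_i^n=\pm1$. Paths have no repeated node.

With $\overline R_i=\diag(R_i,R_i)$, the nodal conditions of \cite{LRW} are
\begin{equation}\label{eq:nodal}
\begin{aligned}
&(\overline R_iv_i)(\bx_i^n,t)\ \text{ is independent of } i\in\cI^n, && n\in\cN_M,\\
&\textstyle\sum_{i\in\cI^n}\tau_i^n(\overline R_iz_i)(\bx_i^n,t)=q_n(t), && n\in\cN_M,\\
&\tau_i^nz_i(\bx_i^n,t)=q_n(t), && n\in\cN_S^N,\ i\in\cI^n,\\
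&v_i(\bx_i^n,t)=q_n(t), && n\in\cN_S^D,\ i\in\cI^n.
\end{aligned}
\end{equation}
We abbreviate them as $\cB y=q$, and call $V_n(y)=(\overline R_iv_i)(\bx_i^n)$ the velocity of the node $n$. States belong to $\cY=\prod_iC^1([0,\ell_i];\R^{12})$. A state $y^0$ is \emph{compatible with $q$ at time $t_0$} if $\cB y^0=q(t_0)$ and $\cB\mathcal F(y^0)=q'(t_0)$.

Throughout, we fix a \emph{steady state} $y^e=(v^e,z^e)\in\cY$, that is, $\mathcal F(y^e)=0$ and $\cB y^e=q^e$ for constant data $q^e$. The rest state $y^e=0$ is an example. We also fix an arbitrary node $n_0$. The data $q$ are given, and \emph{applying the control $h$} means replacing $q_{n_0}$ by $q_{n_0}+h$.

\subsection{Main results}

\subsubsection{Assumptions}
The wave speeds $c_{i,1}(x)\ge\dots\ge c_{i,6}(x)>0$ of beam $i$ are the square roots of the eigenvalues of $\Theta_i=(\bC_i^{1/2}\bM_i\bC_i^{1/2})^{-1}$. Define the travel times
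\[
T_{i,k}=\int_0^{\ell_i}\frac{dx}{c_{i,k}(x)},\qquad \overline T=2\sum_{i\in\cI}\sum_{k=1}^6T_{i,k}.
\]

\begin{assumption}\label{as:mult}
Any two speeds of the same beam coincide either everywhere or nowhere.
\end{assumption}

\begin{assumption}\label{as:indep}
The groups $\Gamma_i=\sum_k\mathbb Z\,T_{i,k}$ are independent: if $\gamma_i\in\Gamma_i$ and $\sum_i\gamma_i=0$, then all $\gamma_i$ vanish.
\end{assumption}

Thus the six travel times of one beam may be equal or commensurable. The \emph{impedance} of beam $i$ at the node $n$ is the positive definite matrix
\[
\sigma_i^n=\big(\overline R_i\bC_i^{-1/2}\Theta_i^{-1/2}\bC_i^{-1/2}\overline R_i^\tr\big)(\bx_i^n).
\]

\begin{definition}
Beam $i$ is \emph{reflecting} if $\sigma_i^n-\sum_{j\in\cI^n\setminus\{i\}}\sigma_j^n$ is invertible at both of its end nodes $n$. A set of beams is \emph{blocking} if it contains a beam of every cycle, and a beam of every path joining two distinct simple nodes.
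\end{definition}

\begin{assumption}\label{as:refl}
The reflecting beams form a blocking set.
\end{assumption}

\begin{remark}\label{rem:generic}
For uniform beams the assumptions are generic.
\begin{enumerate}
\item If $\bM_i,\bC_i$ are constant, then Assumption \ref{as:mult} holds, and Assumption \ref{as:indep} holds for all $(\ell_1,\dots,\ell_N)$ outside a countable union of hyperplanes.
\item Replacing $(\bM_i,\bC_i)$ by $(m_i\bM_i,m_i^{-1}\bC_i)$, with $m_i>0$, preserves the speeds and multiplies $\sigma_i^n$ by $m_i$. The relevant determinants are nonzero polynomials in $(m_i)$. Hence, on any graph, all beams are reflecting for almost all $(m_i)$.
\item Suppose that all beams have the same isotropic material and circular section:
\[
\bM_i=\varrho\diag(a,a,a,2I,I,I),\qquad \bC_i^{-1}=\diag(Ea,\kappa Ga,\kappa Ga,2GI,EI,EI),
\]
with $\kappa\le1$ and $G<E<4\kappa G$, as is the case for steel. Then $\sigma_i^n$ is conjugate by $\overline R_i$ to $(\bM_i\bC_i^{-1})^{1/2}$. In each of its two $3\times3$ blocks, the largest eigenvalue is less than twice the smallest. So $\sigma_i^n<\sum_{j\ne i}\sigma_j^n$ if $k_n\ge3$, whatever the angles, and every beam that touches no node of degree two is reflecting. In the A-shaped frame these are the crossbar and the two lower legs, which form a blocking set.
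\end{enumerate}
\end{remark}

\subsubsection{Results for the IGEB model}
Let $d$ be the distance on $\cG$ with length element $dx/c_{i,1}(x)$. For a nonempty set $\cP\subset\cN$ of charged nodes, put $\cG_\rho=\{x\in\cG: d(x,\cP)\le\rho\}$ and
\[
T_\cP=2\sup\{\rho:\ \cG_\rho\text{ contains no cycle and no path joining two distinct nodes of }\cP\cup\cN_S\}.
\]
Then $T_\cP>0$, and $T_\cN=\min_iT_{i,1}$. A \emph{profile} at $n$ is a family $\overline y^n=(\overline y^n_i)_{i\in\cI^n}$ in $C^1([T^*,T];\R^{12})$ that satisfies the conditions \eqref{eq:nodal} at $n$. We write $y^{e,n}$ for the family of traces of $y^e$ at $n$.

\begin{theorem}\label{th:profile}
Suppose that Assumptions \ref{as:mult}--\ref{as:refl} hold, and let $T>T^*>\overline T$.
\begin{enumerate}
\item[(i)] If $T-T^*<T_\cP$, there are $\eta_0,C>0$ with the following property. Let $q\in C^1([0,T])$, let $y^0\in\cY$ be compatible with $q$ at time $0$, and let $(\overline y^n)_{n\in\cP}$ be profiles, with
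\[
\eta:=\|y^0-y^e\|+\|q-q^e\|+\sum_{n\in\cP}\|\overline y^n-y^{e,n}\|\le\eta_0 .
\]
Then there is a control $h\in\cH(T^*)$ for which \eqref{eq:IGEB}--\eqref{eq:nodal} has a unique $C^1$ solution on $[0,T]$ with $y(\cdot,0)=y^0$. It satisfies $\|h\|+\|y-y^e\|\le C\eta$ and
\[
y_i(\bx_i^n,t)=\overline y_i^n(t)\qquad\text{for all } n\in\cP,\ i\in\cI^n,\ t\in[T^*,T].
\]
\item[(ii)] Suppose that both ends of a beam $i$ are charged, and that $T-T^*>T_{i,1}$. Then, for $q=q^e$, there are profiles arbitrarily close to $(y^{e,n})_{n\in\cP}$ in $C^1$ which are not attained by any $C^1$ solution of \eqref{eq:IGEB} on $[0,\ell_i]\times[T^*,T]$, of any size.
\end{enumerate}
In particular, if all nodes are charged, the threshold for the length of the window is exactly $\min_iT_{i,1}$, and additional controls do not increase it.
\end{theorem}

\begin{remark}
Take the A-shaped frame of \cite{LRW}, with apex $1$, feet $4$ and $5$, and cycle formed by the beams $1,2,3$. Under our assumptions, a control at one foot prescribes the profile at the apex on windows shorter than
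\[
T_{\{1\}}=\min\{T_{1,1}+T_{2,1}+T_{3,1},\ 2d(1,4),\ 2d(1,5)\}.
\]
\end{remark}

Part (i) is deduced from the following theorem.

\begin{theorem}\label{th:state}
Suppose that Assumptions \ref{as:mult}--\ref{as:refl} hold, and let $T\ge T^*>\overline T$. Let $\mathcal J$ be any blocking set, choose a nonempty open interval $\omega_i\subset(0,\ell_i)$ for each $i\in\mathcal J$, and put $K=\cG\setminus\bigcup_{i\in\mathcal J}\omega_i$. There are $\eta_0,C>0$ with the following property. Let $q\in C^1([0,T])$, and let $y^0,y^1\in\cY$ be compatible with $q$ at the times $0$ and $T$ respectively, with
\[
\eta:=\|y^0-y^e\|+\|y^1-y^e\|+\|q-q^e\|\le\eta_0 .
\]
Then there is a control $h\in\cH(T^*)$ for which the $C^1$ solution with $y(\cdot,0)=y^0$ exists on $[0,T]$ and satisfies $\|h\|+\|y-y^e\|\le C\eta$ and
\[
y(\cdot,T)=y^1\quad\text{on }K.
\]
\end{theorem}

\subsubsection{Result for the GEB model}
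In the GEB network, the joints are rigid: the \emph{placement}
\[
g_n(t)=(\mathbf p_i,\mathbf R_iR_i^\tr)(\bx_i^n,t)\in\mathrm{SE}(3)
\]
does not depend on $i\in\cI^n$. Identifying $\mathfrak{se}(3)$ with $\R^6$, one has $g_n^{-1}g_n'=V_n(y)$. As in \cite{LRW}, the loads $q_n$ rotate with the nodes, and a Dirichlet node moves from its initial placement with the prescribed velocity.

We use \cite[Theorem 2.7]{LRW}, which states the following. If $y^0$ comes from a $C^2$ initial configuration with rigid joints and from $C^1$ initial velocities, then the unique $C^1$ solution of the IGEB network comes from a unique $C^2$ solution of the GEB network with these initial data.

\begin{corollary}\label{co:GEB}
In Theorem \ref{th:profile}\,(i), suppose that $v^e=0$ and that $y^0$ comes from such GEB data. For $n\in\cP\setminus\cN_S^D$, let $\overline g_n\in C^2([T^*,T];\mathrm{SE}(3))$ be such that $\overline g_n^{-1}\overline g_n'$ is the velocity of the profile $\overline y^n$. Add to $\eta$ the distances from $g_n(0)^{-1}\overline g_n(T^*)$ to the identity. Then, for suitable $\eta_0$ and $C$, the control can be chosen so that in addition $g_n=\overline g_n$ on $[T^*,T]$ for all these $n$.
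\end{corollary}

\section{Waves on the linearized network}\label{sec:waves}

\subsection{Riemann invariants}
We drop the index $i$ in this subsection. Put $\mathbf Q=\diag(\bM,\bC)$ and
\[
\mathbf J=\begin{bmatrix}0&I\\ I&0\end{bmatrix},\qquad
\mathbf N=\begin{bmatrix}0&L(s^\circ)\\ -L(s^\circ)^\tr&0\end{bmatrix},\qquad
\bn(y)=\begin{bmatrix}L(\bC z)z-L(v)\bM v\\ -L(\bC z)^\tr v\end{bmatrix}.
\]
Since $\bn$ is quadratic, $u=y-y^e$ satisfies
\begin{equation}\label{eq:pert}
\partial_tu=\cA u+\mathbf Q^{-1}\bn(u),\qquad \cA=\mathbf Q^{-1}\big(\mathbf J\partial_x+\mathbf N+\bn'(y^e)\big).
\end{equation}
By Assumption \ref{as:mult}, the spectral projectors of $\Theta$ are $C^2$. Hence $\Theta=U^\tr D^2U$, where $D=\diag(c_1,\dots,c_6)$ and the orthogonal matrix $U$ are $C^2$. Set
\[
\Pi=\bC^{1/2}U^\tr D^{1/2},\qquad
\mathbf P=\begin{bmatrix}\Pi&\Pi\\ \Pi^{-\tr}&-\Pi^{-\tr}\end{bmatrix},\qquad u=\mathbf Pr,\quad r=(r^-,r^+).
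\]
We have $\Pi^\tr\bM\Pi=\Pi^{-1}\bC\Pi^{-\tr}=D^{-1}$. Therefore $\mathbf P^\tr\mathbf Q\mathbf P=2\diag(D^{-1},D^{-1})$ and $\mathbf P^\tr\mathbf J\mathbf P=2\diag(I,-I)$. The \emph{linearized system} $\partial_tu=\cA u$ becomes
\begin{equation}\label{eq:lin}
\partial_xr+\Lambda\partial_tr=Fr,\qquad \Lambda=\diag(-D^{-1},D^{-1}),
\end{equation}
with the $C^1$ coefficient
\[
F=\tfrac12\diag(-I,I)\big(\mathbf P^\tr\mathbf J\mathbf P'+\mathbf P^\tr(\mathbf N+\bn'(y^e))\mathbf P\big).
\]
Write $F=F^d+F^o$, where $F^d$ is the block diagonal part of $F$ with respect to the eigenspaces of $\Lambda$. The \emph{principal system} is \eqref{eq:lin} with $F$ replaced by $F^d$. We pass freely between the variables $u$ and $r$.

\begin{lemma}\label{lem:skew}
The matrix $F^d$ is skew-symmetric.
\end{lemma}

\begin{proof}
The matrix $\mathbf N$ is skew, and so is $\mathbf P^\tr\mathbf J\mathbf P'$, because $\mathbf P^\tr\mathbf J\mathbf P$ is constant. It remains to show that $u\cdot\bn'(y^e)u=0$ when $u=(v,z)=\mathbf Pr$ and $r$ is an eigenvector of $\Lambda$. In that case $z=\kappa\bM v$ and $v=\kappa\bC z$ for some $\kappa\ne0$, so $\bn(u)=0$. Now $w\cdot\bn(w)=0$ for all $w\in\R^{12}$. Differentiating this identity at $u$ in the direction $y^e$ gives
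\[
u\cdot\bn'(y^e)u=u\cdot\bn'(u)y^e=-y^e\cdot\bn(u)=0.\qedhere
\]
\end{proof}

\subsection{Scattering at the nodes}
Let $a_i^n$ and $b_i^n$ be the waves of beam $i$ that leave and reach the node $n$. Thus $(a_i^n,b_i^n)$ is the trace of $(r_i^+,r_i^-)$ if $\bx_i^n=0$, and of $(r_i^-,r_i^+)$ if $\bx_i^n=\ell_i$. With $P_i^n=(\overline R_i\Pi_i)(\bx_i^n)$, the components of $u$ at $n$ satisfy
\[
\overline R_iv_i=P_i^n(a_i^n+b_i^n),\qquad \tau_i^n\overline R_iz_i=(P_i^n)^{-\tr}(a_i^n-b_i^n),
\]
and $\sigma_i^n=(P_i^n)^{-\tr}(P_i^n)^{-1}$. Stack the matrices $(P_i^n)^{-1}$, $i\in\cI^n$, into $B_n\in\R^{6k_n\times6}$, and put $\Sigma_n=B_n^\tr B_n=\sum_i\sigma_i^n$.

At a multiple node, the conditions $\cB u=q$ read $a^n+b^n=B_nV_n$ and $B_n^\tr(a^n-b^n)=q_n$. Solving them, and treating simple nodes likewise, we get
\begin{equation}\label{eq:scatter}
a^n=S_nb^n+B_n\widetilde q_n,\qquad
S_n=\begin{cases}2B_n\Sigma_n^{-1}B_n^\tr-I,& n\notin\cN_S^D,\\ -I,& n\in\cN_S^D.\end{cases}
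\end{equation}
Here $\widetilde q_n$ is $q_n$ multiplied by a fixed invertible matrix. Each $S_n$ is symmetric and orthogonal. For $n\notin\cN_S^D$, its $i$-th diagonal block is
\begin{equation}\label{eq:reflection}
(P_i^n)^{-1}\Sigma_n^{-1}(2\sigma_i^n-\Sigma_n)P_i^n .
\end{equation}
So a beam is reflecting exactly when its diagonal blocks at both ends are invertible.

\begin{lemma}\label{lem:node}
Let $\alpha^n=S_n\beta^n$, where $\beta^n\in\mathbb C^{6k_n}$ has at most one nonzero block $\beta_i^n$. Suppose that $B_n^\tr\beta^n=0$, or that $\alpha_j^n=\beta_j^n=0$ for some $j\in\cI^n$. Then $\alpha^n=\beta^n=0$.
\end{lemma}

\begin{proof}
In the first case $(P_i^n)^{-\tr}\beta_i^n=0$, so $\beta^n=0$. The second case is trivial at a simple node. At a multiple node it implies the first, since $\alpha_j^n+\beta_j^n=2(P_j^n)^{-1}\Sigma_n^{-1}B_n^\tr\beta^n$.
\end{proof}

\subsection{Well-posedness}
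By \eqref{eq:scatter}, the nodal conditions can be solved for $a$ as well as for $b$. The classical theory by characteristics \cite{LiBook,LiYu} therefore applies in both time directions; see \cite[Section 3]{LRW} for the reduction of a network to a single system. We use the following facts, on bounded time intervals.
\begin{enumerate}
\item[(W1)] Consider the linearized or the principal system with a source $f$, nodal conditions $a^n=S_nb^n+e^n$, and initial state $r^0$. For compatible $C^1$ data there is a unique $C^1$ solution. For $j=0,1$, every $C^1$ solution with $C^j$ data satisfies
\[
\|r\|_{C^j}\le C\big(\|r^0\|_{C^j}+\|e\|_{C^j}+\|f\|_{C^j}\big).
\]
\item[(W2)] For compatible initial and nodal data of small $C^1$ norm $\eta$, \eqref{eq:pert} has a unique $C^1$ solution, of norm $O(\eta)$. The same holds on one beam for the sidewise problem with small compactly supported Cauchy data on a line $\{x_0\}\times\R$.
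\item[(W3)] For all these systems, the value of a solution at $(x,t)$ is determined by its state at time $t_0$ on the closed $d$-ball of centre $x$ and radius $|t-t_0|$, and by the data at the nodes of this ball between the times $t_0$ and $t$.
\end{enumerate}
In particular, the linearized system with $\cB u=0$ defines a strongly continuous group $e^{t\cA}$ on
\[
\cX=\{u\in\cY:\ \cB u=0,\ \cB\cA u=0\}.
\]
Let $\cX_0$ be the corresponding space for the principal system. Both are closed and of finite codimension in $\cY$. A solution with zero nodal data is called \emph{free}.

\subsection{The sidewise construction}\label{sub:side}
Consider a closed connected subset of $\cG$ that has no cycle and contains a neighbourhood of each of its nodes. Suppose that one of its nodes is chosen as \emph{root}, and that all the others are multiple. Choose traces at the root, and solve the equation in the variable $x$ along each segment, away from the root. On arrival at a node $n$, continuity determines the velocities of the other $k_n-1\ge1$ beams. The values of $z$ on $k_n-2$ of them may be chosen freely, and the balance of forces determines the last. Then continue along these beams. The result satisfies \eqref{eq:nodal} at every node other than the root.

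Now let $K$ be as in Theorem \ref{th:state}. Shrinking the intervals, we assume from now on that $\overline\omega_i\subset(0,\ell_i)$. Since $\mathcal J$ is blocking, each component of $K$ is a tree with at most one simple node. We take this node as the root if it exists, and any node of the component otherwise. The construction then applies to each component.

For small $\varepsilon\ge0$, the closed $\varepsilon$-neighbourhood $K_\varepsilon$ of $K$ for the distance $d$ has the same form as $K$, with the same roots. We put
\[
\cZ_\varepsilon=\{\zeta\in\cY:\ \zeta=0\text{ on }K_\varepsilon\}\subset\cX\cap\cX_0 .
\]

\section{Controllability of the principal system}\label{sec:principal}

The aim of this section is the following result.

\begin{proposition}\label{pr:principal}
Let $T\ge T^*>\overline T$ and $r^1\in\cX_0$. There is a control in $\cH(T^*)$ for which the solution of the principal system starting from zero equals $r^1$ on $K$ at time $T$.
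\end{proposition}

\subsection{A difference equation}
Let $\Gamma=\bigoplus_i\Gamma_i\subset\R$. For $\gamma\in\Gamma$, let $\delta_\gamma$ be the shift $f\mapsto f(\cdot-\gamma)$. The finite real combinations $p=\sum p_\gamma\delta_\gamma$ form a ring $\mathcal R$. Since $\Gamma\cong\mathbb Z^m$ for some $m$, this is a ring of Laurent polynomials in $m$ variables. The \emph{support} of $p$ is $\{\gamma:p_\gamma\ne0\}$. For $\lambda\in\mathbb C$, we put $p(\lambda)=\sum p_\gamma e^{-\lambda\gamma}$.

By Lemma \ref{lem:skew}, a wave of the principal system that crosses a beam is delayed by its travel time and rotated within its eigenspace. Collect all the waves into $a,b\in\R^{12N}$. Then
\[
b=Za,\qquad Z=O\diag(\delta_{\theta_1},\dots,\delta_{\theta_{12N}}).
\]
Here the $\theta_j$ are the $T_{i,k}$, each listed twice, so that $\sum\theta_j=\overline T$. The matrix $O$ is orthogonal and block diagonal with respect to the beams, and each of its blocks exchanges the two ends of the beam.

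Let $S=\diag(S_n)$, and let $B$ be $B_{n_0}$ completed by zero rows. In this section we absorb into $h$ the invertible matrix from \eqref{eq:scatter}. The $C^1$ solutions of the controlled principal system on $\cG\times\R$ then correspond bijectively to the $C^1$ solutions of
\begin{equation}\label{eq:diff}
(I-SZ)a=Bh .
\end{equation}
The state at time $t$ is determined by the restrictions of the $a_j$ to $[t-\theta_j,t]$. We put $\Delta=\det(I-SZ)\in\mathcal R$.

\subsection{Coprimality}

\begin{lemma}\label{lem:coprime}
Every common divisor in $\mathcal R$ of the maximal minors of $[\,I-SZ,\ -B\,]$ is a unit.
\end{lemma}

\begin{proof}
\textit{Step 1: making beams absorbing.}
By Assumption \ref{as:indep}, each $\gamma\in\Gamma$ has well-defined components $\gamma_i\in\Gamma_i$. For $p\ne0$, let $\ord_ip$ and $\deg_ip$ be the least and greatest values of $\gamma_i$ on the support of $p$. Both are additive under products, because $\mathcal R$ is a domain.

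Let $\mathcal R_+$ be the subring of elements supported where all $\gamma_i\ge0$. For $\cE\subset\cI$ and $p\in\mathcal R_+$, let $p^\cE$ be obtained by deleting the terms with $\gamma_i>0$ for some $i\notin\cE$. The map $p\mapsto p^\cE$ is a ring homomorphism. Applied to $Z$, it replaces by zero the blocks of the beams outside $\cE$.

Let $p$ be a common divisor of the minors. Multiplying by a unit, we may assume that $\ord_ip=0$ for all $i$. Then the quotients of the minors by $p$ lie in $\mathcal R_+$. In particular $\Delta=pp_1$ with $p_1\in\mathcal R_+$. Since $\Delta^\emptyset=1$, the constant term of $p$ is nonzero. We must show that $p$ is constant.

Suppose that $p^\cE$ is not constant. Then $p^\cE(\lambda)$ is an exponential sum with at least two terms, so it has a zero $\lambda\in\mathbb C$ by Hadamard's factorization theorem. At such a zero, all maximal minors of $[\,I-SZ^\cE(\lambda),\,-B\,]$ vanish. As $S$ is symmetric, there are $\alpha,\beta\in\mathbb C^{12N}$ with
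\begin{equation}\label{eq:mode}
\beta\ne0,\qquad \alpha=S\beta,\qquad \beta=Z^\cE(\lambda)^\tr\alpha,\qquad B_{n_0}^\tr\beta^{n_0}=0 .
\end{equation}
In particular $\beta$ vanishes on the beams outside $\cE$. For a beam $i\in\cE$ with ends $n,n'$, the form of $Z$ gives
\begin{equation}\label{eq:cross}
(\alpha_i^n,\beta_i^n)=0\iff(\alpha_i^{n'},\beta_i^{n'})=0 .
\end{equation}

\textit{Step 2: if $\cE$ is a path starting at $n_0$, then $p^\cE$ is constant.}
Otherwise, take $\alpha,\beta$ as in \eqref{eq:mode}. Let $n_0,\dots,n_l$ be the nodes of the path and $i_1,\dots,i_l$ its beams. By Lemma \ref{lem:node}, $\alpha$ and $\beta$ vanish at $n_0$. Suppose that they vanish at $n_{k-1}$. By \eqref{eq:cross}, their $i_k$ blocks vanish at $n_k$. So $\beta^{n_k}$ has at most one nonzero block, and Lemma \ref{lem:node} shows that $\alpha$ and $\beta$ vanish at $n_k$. By induction $\beta=0$, a contradiction.

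\textit{Step 3: if beam $i$ is reflecting, then $\deg_ip=0$.}
The graph is connected, so some path $\cE$ starting at $n_0$ has $i$ as its last beam. By Step 2, $p^{\{i\}}=(p^\cE)^{\{i\}}$ is constant.

Put $d_i=2\sum_kT_{i,k}$. Expanding the determinant by columns gives $\deg_i\Delta\le d_i$. The coefficient of $\delta_{d_i}$ in $\Delta^{\{i\}}$ is, up to sign, the product of the determinants of the two diagonal blocks of $S$ that belong to beam $i$. It is nonzero by \eqref{eq:reflection}. Hence
\[
\deg_ip_1\ge\deg_ip_1^{\{i\}}=\deg_i\Delta^{\{i\}}=d_i\ge\deg_ip+\deg_ip_1,
\]
which proves the claim.

\textit{Step 4: conclusion.}
By Step 3, $p=p^\cE$, where $\cE$ is the set of nonreflecting beams. Suppose that $p$ is not constant, and take $\lambda,\alpha,\beta$ as in Step 1. Since $p(\lambda)=0$, we have $\Delta(\lambda)=0$. As $SO$ is orthogonal and all $\theta_j$ are positive, this forces $\operatorname{Re}\lambda=0$.

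The blocks of $Z^\cE(\lambda)$ that belong to $\cE$ are therefore unitary. So $|\beta|$ is the norm of the part of $\alpha$ carried by $\cE$. But $|\alpha|=|\beta|$, and thus $\alpha$ also vanishes outside $\cE$.

The beams on which $(\alpha,\beta)\ne0$ form a nonempty subset of $\cE$. By Assumption \ref{as:refl}, this subset is a forest with no path between two simple nodes of the network. Hence one of its leaves $n$ is a multiple node of the network. At $n$, the vectors $\alpha,\beta$ vanish on all beams but one. By Lemma \ref{lem:node} and \eqref{eq:cross}, they vanish at both ends of the remaining beam too. This is a contradiction.
\end{proof}

\subsection{Multipliers with small support}

\begin{lemma}\label{lem:thin}
For every $\varepsilon>0$ there are a nonzero $\mu\in\mathcal R$ supported in $[0,\varepsilon]$, and matrices $Y_1,Y_2$ over $\mathcal R$, such that
\begin{equation}\label{eq:bezout}
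(I-SZ)Y_1-BY_2=\mu I .
\end{equation}
\end{lemma}

\begin{proof}
The elements $\mu$ for which \eqref{eq:bezout} can be solved form an ideal. By Cramer's rule, this ideal contains the maximal minors.

Choose a basis of $\Gamma$, and let $X_1,\dots,X_m$ be the corresponding shifts. Multiply each nonzero minor by a unit, so as to obtain a polynomial in $\R[X_1,\dots,X_m]$ divisible by no $X_j$. By Lemma \ref{lem:coprime}, these polynomials have no common nonconstant factor. So the nonzero ideal $\mathfrak a\subset\R[X]$ that they generate lies in no prime ideal of height one.

If $\mathfrak a=\R[X]$, take $\mu=1$. Otherwise $\R[X]/\mathfrak a$ has Krull dimension at most $m-2$. The degree of the affine Hilbert polynomial equals the Krull dimension \cite[Chapter 11]{Kemper}. Thus the polynomials of degree at most $\nu$ span a space of dimension $O(\nu^{m-2})$ in $\R[X]/\mathfrak a$.

There are at least $\nu^m/m!$ monomials of degree at most $\nu$. They are shifts $\delta_\gamma$ with distinct $\gamma$ and $|\gamma|\le C\nu$. For large $\nu$, some interval of length $\varepsilon$ therefore contains at least $c\,\varepsilon\nu^{m-1}$ of these $\gamma$, with $c>0$ independent of $\nu$. If $\nu$ is large enough, a nontrivial combination of the corresponding monomials lies in $\mathfrak a$. Multiplying it by a shift moves its support into $[0,\varepsilon]$.
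\end{proof}

\subsection{Proof of Proposition \ref{pr:principal}}

\begin{proof}
Fix a small $\varepsilon>0$, and let $\mu,Y_1,Y_2$ be given by Lemma \ref{lem:thin}.

\textit{Step 1: there is a free solution $\widetilde r$ on $\cG\times\R$ with $(\mu\widetilde r)(\cdot,T)=r^1$ on $K$.}
The operator $\mu$ maps $C^1(\R)$ onto itself. Indeed, if $f$ vanishes near $-\infty$, factor out the term of $\mu$ with the least delay and solve $\mu g=f$ by a Neumann series, which is locally finite. If $f$ vanishes near $+\infty$, use the term with the greatest delay. Every $f$ is a sum of two such functions.

For the principal system, the sidewise problem has a unique solution for arbitrary Cauchy data in $C^1(\R)$. By Subsection \ref{sub:side}, the free solutions on $K_\varepsilon\times\R$ are thus parametrized by finitely many arbitrary functions in $C^1(\R)$. These are the coordinates of the traces at the roots, within the subspaces defined by the nodal conditions, and the free values of $z$ at the other nodes. The parametrization is linear and commutes with time shifts. Hence $\mu$ is onto on this space of solutions.

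Let $r$ be the free solution on $\cG\times\R$ with $r(\cdot,T)=r^1$. Choose a free solution $r^\sharp$ on $K_\varepsilon\times\R$ with $\mu r^\sharp=r$ there. Extend $r^\sharp(\cdot,T)$ across the missing intervals to an element of $\cX_0$, and let $\widetilde r$ be the free solution with this state at time $T$. By (W3), $\widetilde r=r^\sharp$ on $K\times[T-\varepsilon,T]$. Since $\mu$ is supported in $[0,\varepsilon]$, the claim follows.

\textit{Step 2: $\mu\widetilde r$ is produced by a compactly supported control.}
Let $\widetilde a$ be the waves of $\widetilde r$, so that $(I-SZ)\widetilde a=0$. Let $\chi$ be smooth, with $\chi=0$ for $t\le-t_0-1$ and $\chi=1$ for $t\ge-t_0$. Then $f=(I-SZ)(\chi\widetilde a)$ is supported within a fixed distance of $-t_0$. Put
\[
a=\mu(\chi\widetilde a)-Y_1f,\qquad h=-Y_2f .
\]
By \eqref{eq:bezout}, $(a,h)$ solves \eqref{eq:diff}. Both functions vanish near $-\infty$. If $t_0$ is large, then $h=0$ and $a=\mu\widetilde a$ for $t\ge0$.

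\textit{Step 3: moving the control into $[0,T^*]$.}
The element $\Delta$ has constant term $1$ and is supported in $[0,\overline T]$. So it is invertible on functions that vanish near $-\infty$. Let $\chi_1$ be smooth, with $\chi_1=1$ for $t\le0$ and $\chi_1=0$ for $t\ge T^*-\overline T$. Put
\[
g=\chi_1\,\Delta^{-1}h,\qquad h^*=h-\Delta g,\qquad a^*=a-\adj(I-SZ)Bg .
\]
Then $(a^*,h^*)$ solves \eqref{eq:diff}, and $h^*\in\cH(T^*)$. The function $a^*$ vanishes near $-\infty$ and satisfies $a^*=SZa^*$ for $t\le0$. Hence $a^*=0$ for $t\le0$, and the solution starts from zero.

The $j$-th row of $\adj(I-SZ)$ does not involve the $j$-th column of $I-SZ$, so it is supported in $[0,\overline T-\theta_j]$. Therefore $a_j^*=a_j=\mu\widetilde a_j$ for $t\ge T^*-\theta_j$. The state at time $T$ is thus $(\mu\widetilde r)(\cdot,T)$, which equals $r^1$ on $K$.
\end{proof}

\section{Controllability of the state for the IGEB network}\label{sec:state}

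Fix $T\ge T^*>\overline T$. For $h\in\cH(T^*)$, let $u_h$ and $u_h^0$ be the solutions on $[0,T]$ of the linearized and of the principal system, with control $h$ and all other data zero.

\subsection{The coupling between different speeds}

\begin{lemma}\label{lem:compact}
The map $h\mapsto(u_h-u_h^0)(\cdot,T)$ is compact from $\cH(T^*)$ to $\cY$.
\end{lemma}

\begin{proof}
Write $u_h=\mathbf Pr$ and $u_h-u_h^0=\mathbf Pw$. By (W1) and the Arzel\`a--Ascoli theorem, $h\mapsto r$ is compact with values in $C^0$. It suffices to prove that
\begin{equation}\label{eq:gain}
\|w\|_{C^1}\le C\|r\|_{C^0}.
\end{equation}
By density we may take $h$ smooth, so that $\partial_tr$ and $\partial_tw$ are $C^1$.

Let $\mathcal D=\partial_x+\Lambda\partial_t-F^d$. Then $\mathcal Dw=F^or$ with zero data, so $\|w\|_{C^0}\le C\|r\|_{C^0}$. By Assumption \ref{as:mult}, on each beam there is a $C^1$ matrix $X$ with $\Lambda X-X\Lambda=F^o$. Using \eqref{eq:lin}, we find
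\[
\mathcal D(Xr)=F^o\partial_tr+(X'+XF-F^dX)r,
\]
and hence
\[
\mathcal D(\partial_tw-Xr)=-(X'+XF-F^dX)r .
\]
The function $\partial_tw-Xr$ vanishes at $t=0$, and its nodal data are bounded by $C\|r\|_{C^0}$. So (W1) with $j=0$ gives $\|\partial_tw\|_{C^0}\le C\|r\|_{C^0}$. The equation for $w$ gives the same bound for $\partial_xw$, and \eqref{eq:gain} follows.
\end{proof}

\subsection{The linearized system}
For the sake of Corollary \ref{co:GEB}, we also control the displacements of the roots. Let $\cN_r$ be the set of roots of $K$ that are not Dirichlet nodes. Put $\Xi=(\R^6)^{\cN_r}$ and $V=(V_n)_{n\in\cN_r}$.

\begin{proposition}\label{pr:linear}
The following operator is onto:
\[
\mathcal L:\cH(T^*)\times\cZ_0\to\cX\times\Xi,\qquad
\mathcal L(h,\zeta)=\Big(u_h(\cdot,T)-\zeta,\ \int_0^TV(u_h)\,dt\Big).
\]
\end{proposition}

\begin{proof}
\textit{Step 1: finite codimension.}
Choose $\varepsilon_0\in(0,T^*-\overline T)$ so small that $K_{\varepsilon_0}$ has the same form as $K$. For $0\le\varepsilon\le\varepsilon_0$, let $\mathcal L_\varepsilon$ be the restriction of $\mathcal L$ to $\cH(T^*-\varepsilon)\times\cZ_\varepsilon$. Apply Proposition \ref{pr:principal} with $K_\varepsilon$ and $T^*-\varepsilon$. It shows that the operator $(h,\zeta)\mapsto(u_h^0(\cdot,T)-\zeta,0)$, on the same space, has range $\cX_0\times\{0\}$. This range is closed and of finite codimension in $\cY\times\Xi$.

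That property is stable under compact perturbations \cite[Theorem IV.5.26]{Kato}. By Lemma \ref{lem:compact}, the range of $\mathcal L_\varepsilon$ is closed, and its annihilator $\mathcal W_\varepsilon$ in the dual of $\cX\times\Xi$ has finite dimension.

The spaces $\mathcal W_\varepsilon$ increase with $\varepsilon$. So there are $\varepsilon_1<\varepsilon_2$ with $\mathcal W_{\varepsilon_1}=\mathcal W_{\varepsilon_2}=:\mathcal W$. As $\mathcal W_0\subset\mathcal W$, it suffices to show that $\mathcal W=\{0\}$.

\textit{Step 2: invariance.}
Consider the strongly continuous group on $\cX\times\Xi$ given by
\[
\mathcal U_t(u,\xi)=\Big(e^{t\cA}u,\ \xi+\int_0^tV(e^{t'\cA}u)\,dt'\Big).
\]
Let $0\le s\le\varepsilon_2-\varepsilon_1$, $h\in\cH(T^*-\varepsilon_2)$ and $\zeta\in\cZ_{\varepsilon_2}$. The control $h$ vanishes on $[T-s,T]$, and $h(\cdot-s)\in\cH(T^*-\varepsilon_1)$. By (W3), $e^{-t\cA}\zeta\in\cZ_{\varepsilon_1}$ for $0\le t\le s$. Hence
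\[
\mathcal U_{-s}\mathcal L_{\varepsilon_2}(h,\zeta)=\mathcal L_{\varepsilon_1}\big(h(\cdot-s),e^{-s\cA}\zeta\big).
\]
It follows that $\phi\mapsto\phi\circ\mathcal U_{-s}$ maps $\mathcal W$ into itself, for these $s$ and then for all $s\ge0$. This is a continuous semigroup on a finite-dimensional space. If $\mathcal W\ne\{0\}$, then after complexification there are $\phi\in\mathcal W\setminus\{0\}$ and $\lambda\in\mathbb C$ with
\begin{equation}\label{eq:eigen}
\phi\circ\mathcal U_{-s}=e^{-\lambda s}\phi\qquad(s\ge0).
\end{equation}

\textit{Step 3: there is no such $\phi$.}
Let $(f,\xi)\in\cX\times\Xi$. On $K_{\varepsilon_1}$, solve the ordinary differential equation $\cA u-\lambda u=f$ with $\cB u=0$ by the sidewise construction. Start from $z=0$ and $V_n=\xi_n$ at the roots $n\in\cN_r$, and from $u=0$ at the Dirichlet roots. The solution is $C^2$. Extend it to a $C^2$ function on every beam.

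Then $\cA u-\lambda u-f\in\cZ_{\varepsilon_1}$. Near the nodes $\cA u=\lambda u+f$, which shows first that $u\in\cX$ and then that $\cA u\in\cX$. So $t\mapsto\mathcal U_t(u,0)$ is differentiable in $\cX\times\Xi$, with derivative $(\cA u,\xi)$ at $t=0$. Differentiating \eqref{eq:eigen} gives $\phi(\cA u-\lambda u,\xi)=0$. Since $\phi$ vanishes on $\cZ_{\varepsilon_1}\times\{0\}$, we obtain $\phi(f,\xi)=0$. Thus $\phi=0$, a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{th:state}}

\begin{proof}
Let $y_h$ be the nonlinear solution with data $y^0,q$ and control $h$. By (W2), it exists when $\eta$ and $\|h\|$ are small, and $\|y_h-y^e\|\le C(\eta+\|h\|)$. Let $\pi$ be a bounded projection of $\cY$ onto $\cX$, and let $\mathcal L^1$ be the first component of $\mathcal L$.

\textit{Step 1: the projected equation.}
We look for a zero of
\[
\Psi(h,\zeta)=\pi\big(y_h(\cdot,T)-y^1-\zeta\big),\qquad (h,\zeta)\in\cH(T^*)\times\cZ_0 .
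\]
For two controls $h,k$, the function $y_h-y_k-u_{h-k}$ solves the linearized system with zero data and with the source
$\mathbf Q^{-1}(\bn(y_h-y^e)-\bn(y_k-y^e))$. This source vanishes at $t=0$. If $\eta,\|h\|,\|k\|\le\rho$, its norm is at most $C\rho\|y_h-y_k\|$. For small $\rho$, (W1) therefore gives
\begin{equation}\label{eq:lip}
\|y_h-y_k-u_{h-k}\|\le C\rho\|h-k\| .
\end{equation}
So $\Psi-\mathcal L^1$ is $C\rho$-Lipschitz on the ball of radius $\rho$. Moreover $\|\Psi(0)\|\le C\eta$.

We now use the iteration of Graves \cite{Graves}. Put $w_0=0$. By Proposition \ref{pr:linear} and the open mapping theorem, we can choose $w_{j+1}$ with
\[
\mathcal L^1(w_{j+1}-w_j)=-\Psi(w_j),\qquad \|w_{j+1}-w_j\|\le C\|\Psi(w_j)\| .
\]
Fix $\rho$ small, and then $\eta_0$ small. The iterates stay in the ball, and $\|\Psi(w_{j+1})\|\le\frac12\|\Psi(w_j)\|$. They converge to a zero $(h,\zeta)$ of $\Psi$, of norm $O(\eta)$.

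\textit{Step 2: removing the projection.}
Put $\Phi(y)=(\cB y,\cB\mathcal F(y))$. This is a smooth map on $\cY$, and $\ker\Phi'(y^e)=\cX$. The states $y_h(\cdot,T)$ and $y^1+\zeta$ are both compatible with $q$ at time $T$, because $h(T)=h'(T)=0$ and $\zeta$ vanishes near the nodes. So they have the same image under $\Phi$. Their difference $e$ therefore satisfies $|\Phi'(y^e)e|\le C\eta\|e\|$.

By Step 1, $e$ lies in the finite-dimensional space $\ker\pi$, on which $\Phi'(y^e)$ is injective. Hence $e=0$ if $\eta_0$ is small, and $y_h(\cdot,T)=y^1$ on $K$.
\end{proof}

\section{Controllability of nodal profiles}\label{sec:profile}

\subsection{Short windows}

\begin{proof}[Proof of Theorem \ref{th:profile}\,(i)]
Put $T_m=(T^*+T)/2$ and $\rho=(T-T^*)/2$. Choose $\rho'\in(\rho,T_\cP/2)$ such that no node has its distance to $\cP$ in $(\rho,\rho']$. Each component of $\cG_{\rho'}$ is a tree. It contains exactly one charged node, no other simple node, and a neighbourhood of each of its nodes.

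\textit{Step 1: a solution near the charged nodes.}
Extend $q-q^e$ and $\overline y^n-y^{e,n}$ to compactly supported $C^1$ functions on $\R$, of norm $O(\eta)$. Apply the sidewise construction to \eqref{eq:pert}, with the charged nodes as roots, these extended profiles as traces, and all free values equal to zero. By (W2), we obtain a solution $y^s$ of \eqref{eq:IGEB} on $\cG_{\rho'}\times\R$ with $\|y^s-y^e\|\le C\eta$. For $t\in[T^*,T]$, it has the required profiles and satisfies \eqref{eq:nodal} at all nodes of $\cG_{\rho'}$.

\textit{Step 2: a target state.}
Let $y^f$ be the solution on the whole network with data $y^0,q$ and no control. Let $\chi$ be smooth on each beam, equal to $1$ near $\cG_\rho$, and supported in $\{d(\cdot,\cP)<\rho'\}$. Near each node, $\chi$ is identically $0$ or identically $1$. Hence
\[
y^1=\chi\,y^s(\cdot,T_m)+(1-\chi)\,y^f(\cdot,T_m)
\]
is compatible with $q$ at time $T_m$, and $\|y^1-y^e\|\le C\eta$.

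\textit{Step 3: storing the waves.}
Let $\mathcal J$ be the set of beams that are not contained in $\cG_{\rho'}$. It is blocking, by the definition of $T_\cP$. In each of these beams choose an interval $\omega_i$ disjoint from $\cG_{\rho'}$, so that $\cG_{\rho'}\subset K$.

Theorem \ref{th:state}, with final time $T_m$, gives $h\in\cH(T^*)$ of norm $O(\eta)$ such that $y(\cdot,T_m)=y^s(\cdot,T_m)$ on $\cG_\rho$. By (W2), the solution $y$ exists up to time $T$ with the stated bound. On $[T^*,T]$ the control is off, so $y$ and $y^s$ have the same nodal data. By (W3), used forward and backward from $T_m$, their traces at the charged nodes agree for $|t-T_m|\le\rho$. This interval is $[T^*,T]$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{co:GEB}]
Keep the notation of the previous proof. Two nodes in the same component of $K$ are joined by a path in $\cG_{\rho'}$. So each component of $K$ contains at most one node of $\cP\cup\cN_S$, and the roots can be chosen to include $\cP$.

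In Step 1 of the proof of Theorem \ref{th:state}, with final time $T_m$, add to $\Psi$ the components
\[
\log\big(g_n(0)^{-1}g_n(T_m)\big)-\log\big(g_n(0)^{-1}\overline g_n(T_m)\big),\qquad n\in\cP\setminus\cN_S^D .
\]
Since $v^e=0$, all the velocities are small. The second logarithm is then a constant of size $O(\eta)$. The first is a smooth function of $V_n(y_h)\in C^0([0,T_m];\R^6)$ near $0$. It vanishes at $0$, and its derivative there is integration over $[0,T_m]$.

By \eqref{eq:lip}, the enlarged map $\Psi$ differs from the corresponding components of $\mathcal L$ by a map with a small Lipschitz constant. Proposition \ref{pr:linear} allows the same iteration, which now also gives $g_n(T_m)=\overline g_n(T_m)$. On $[T^*,T]$, the motions $g_n$ and $\overline g_n$ solve the same equation $g^{-1}g'=V_n$. So they coincide.
\end{proof}

\subsection{Long windows}

\begin{proof}[Proof of Theorem \ref{th:profile}\,(ii)]
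Let $y$ be any $C^1$ solution on $[0,\ell_i]\times[T^*,T]$ with $y=y^e$ at $x=\ell_i$. We show that one component of its trace at $x=0$ is more regular than $C^1$.

Write $y-y^e=\mathbf Pr$. Then $\partial_xr+\Lambda\partial_tr=f(x,r)$, where $f$ is a polynomial in $r$ with $C^1$ coefficients. We follow the fastest characteristic, and put
\[
w(x,t)=r\Big(x,\ t+\int_0^x\frac{d\xi}{c_{i,1}(\xi)}\Big),\qquad t\in I:=[T^*,T-T_{i,1}].
\]
Split $w=(w_1,w_2)$, where $w_1$ corresponds to the eigenvalue $1/c_{i,1}$ of $\Lambda$. By Assumption \ref{as:mult}, there is a diagonal $C^1$ matrix $\kappa(x)$ such that
\[
\partial_xw_1=f_1(x,w),\qquad \partial_tw_2=\kappa\,\big(f_2(x,w)-\partial_xw_2\big).
\]
Integrate the first equation from $\ell_i$, where $w=0$. Then differentiate in $t$ and use the second equation. For $p=\partial_tw_1$ this gives
\[
p(x,t)=\int_x^{\ell_i}\big(A_1p+A_2+A_3\,\partial_xw_2\big)(\xi,t)\,d\xi ,
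\]
where $A_1,A_2,A_3$ are $C^1$ functions of $(\xi,t)$.

For $t,t'\in I$, write $[\varphi]=\varphi(\cdot,t')-\varphi(\cdot,t)$. We have
\[
[A_3\partial_xw_2]=[A_3]\,\partial_xw_2(\cdot,t')+A_3(\cdot,t)\,\partial_x[w_2].
\]
Both terms have integrals of size $O(|t-t'|)$, the second after an integration by parts. Hence
\[
|[p](x)|\le C|t-t'|+C\int_x^{\ell_i}|[p](\xi)|\,d\xi .
\]
By Gronwall's lemma, $p(0,\cdot)$ is Lipschitz on $I$, an interval of positive length.

Let $n$ be the node at $x=0$. The function $w_1(0,\cdot)$ is part of $a_i^n$. Choose $a^n\in C^1([T^*,T])$, arbitrarily small, such that the derivative of this part is not Lipschitz on $I$. Put $b^n=S_na^n$. Since $S_n^2=I$, these waves define a profile at $n$ for $q=q^e$. At the other charged nodes, take the steady profiles. By the above, no $C^1$ solution on beam $i$ attains these profiles.
\end{proof}

\section{Concluding remarks and outlook}\label{sec:concl}

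Under Assumptions \ref{as:mult}--\ref{as:refl}, and near a steady state, one control is enough for short nodal profiles, wherever it is placed. We end with the limits of this statement.

\medskip
\noindent\textbf{Cycles must be interrupted.}
The conclusion of Theorem \ref{th:state} is false whenever $K$ contains a cycle. Let $\Upsilon_i$ and $W_i$ be the last three components of $s_i$ and $v_i$. Let $H_i$ solve $\partial_xH_i=H_i\widehat\Upsilon_i$ with $H_i(0,t)=I$. By \eqref{eq:IGEB}, $\partial_t\Upsilon_i=\partial_xW_i+\Upsilon_i\times W_i$, and therefore
\[
\partial_tH_i=H_i\widehat W_i-\widehat W_i(0,t)H_i .
\]
Let $H$ be the ordered product around the cycle of the rotations $R_i(0)H_i(\ell_i,t)R_i(\ell_i)^\tr$, inverted for the beams traversed backward. Continuity of the velocities gives $H'=H\widehat w-\widehat wH$, where $w$ is the angular velocity of the base node. So no nodal control changes the trace of $H$. Arbitrarily small changes of the target inside one beam of the cycle do change it.

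\medskip
\noindent\textbf{The assumptions.}
Assumptions \ref{as:indep} and \ref{as:refl} enter only through Lemma \ref{lem:coprime}, and may be replaced by its conclusion. Assumption \ref{as:indep} cannot simply be omitted. Consider a star of three beams with the same data $\ell_i,\bM_i,\bC_i,R_i$, all starting at the joint, with free tips, and controlled at one tip. All three beams are reflecting. Starting from rest, the two uncontrolled beams have the same velocity at the joint, and so the same state at all times.

\medskip
\noindent\textbf{Open questions.}
The results are local. The constants $\eta_0$ and $C$ depend on the network and on the window or the intervals $\omega_i$, and we have no estimate for them. We do not claim that $\overline T$ is optimal, and the borderline case $T-T^*=T_\cP$ is not decided. For a general set $\cP$, for instance the apex of the A-shaped frame alone, $T_\cP$ is only a lower bound for the longest window. It would be interesting to find the exact value.

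\end{document}
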